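# A Second-Moment Proof of the Kernel Approximation Bound for Random Bernoulli Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Bernoulli features give an inexpensive approximation of the Gaussian kernel matrix of $n$ samples. Chen and Jiang bound its expected spectral error through an approximate matrix Bernstein inequality. However, that inequality assumes a small bias. Their theorem omits the assumption and is false as printed. We prove their bound, with its original constants, by summing the variances of the matrix entries. Our only hypothesis is a bias condition that holds whenever their Bernstein inequality yields the bound, and that is necessary up to the factor $1-1/\sqrt{3n}$. We then verify the condition for all data when at most $9n$ features are used, and for suitably scaled data of high dimension. Finally, we show that for almost every dataset the printed bound fails once the number of features is large.

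## 1. Introduction

Kernel principal component analysis extracts nonlinear structure from data, but it requires the eigensystem of a dense $n\times n$ matrix. Random features lower this cost by replacing the kernel matrix with an average of $m$ random matrices of rank one. The spectral norm of the difference measures what is lost.

Several works analyze this approximation. Rahimi and Recht [1] introduce random Fourier features, which are unbiased for the kernel. Lopez-Paz et al. [2, Theorem 3] and Tropp [3, Section 6.5] bound the expected spectral error by the matrix Bernstein inequality. To make the features cheaper to compute, Chen and Jiang [4] draw the frequencies from a normalized Bernoulli distribution. They develop a Bernstein inequality for matrices with small nonzero means [4, Lemma 1] and deduce their main bound from it [4, Theorem 1]. We know of no other proof for these features.

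A more elementary approach uses second moments. Drineas, Kannan and Mahoney [5] control the Frobenius error of a sampled sum of rank-one matrices by adding entrywise variances. Sutherland and Schneider [6, Section 2.3] carry out the corresponding calculation for random Fourier features. These works are the closest to ours in method, and the variance calculation below is theirs. Both treat unbiased estimators, whereas a sparse frequency distribution generally changes the limiting kernel [7, Section 4.2].

In this paper, we separate the bias from the fluctuation and observe that second moments already suffice for the bound in [4]. The contributions are the following.

- We prove the bound in a few lines, without matrix concentration, under a nearly necessary condition on the bias. This covers every case in which [4, Lemma 1] yields the bound.
- We verify the condition directly in two settings. The first places no restriction on the data and includes the regime $m\ll n$ for which the method was designed.
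- We disprove the unrestricted statement of [4, Theorem 1]. No proof can therefore dispense with an added hypothesis.

Section 2 states the error bound and compares its hypothesis with that of [4]. Section 3 gives the two sufficient conditions, Section 4 gives the counterexamples, and Section 5 concludes. All proofs appear in the Supplementary Materials at the end.

## 2. Kernel Approximation Based on Random Bernoulli Features

### 2.1. The Features and Their Bias

Fix data $x_1,\dots,x_n\in\mathbb R^D$, a width $c>0$, a probability $p\in(0,1)$ and an integer $m\ge2$. The Gaussian kernel matrix $K$ has entries $K_{kl}=\exp(-\|x_k-x_l\|_2^2/c)$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

**Definition 1** ([4]). Let $B_1,\dots,B_m\in\{0,1\}^D$ have Bernoulli$(p)$ coordinates, and let $u_1,\dots,u_m$ be uniform on $(0,2\pi)$, with all coordinates and phases independent. The random Bernoulli features $z_j$ and the approximate kernel matrix $\hat K$ are given by

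$$
w_j=\frac{B_j-p\mathbf 1}{\sqrt{cp(1-p)/2}},\qquad
z_j(x)=\sqrt2\cos(w_j^\top x+u_j),\qquad
\hat K_{kl}=\frac1m\sum_{j=1}^m z_j(x_k)z_j(x_l).
$$

Theorem 1 of [4] asserts that

$$
\mathbb E\|\hat K-K\|\le U, \tag{1}
$$

where

$$
U=\frac{\sqrt2\,n(m+1)\log n}{m(m-1)}+\frac{4\sqrt2\,n^2(m+1)^2}{m(m-1)^2}
+\sqrt{\frac{6n^2\log n}{m}+\frac{12n^3(m+1)}{m(m-1)}}. \tag{2}
$$

Define the mean matrix and the bias by

$$
\bar K=\mathbb E\hat K,\qquad \beta=\|\bar K-K\|.
$$

We have $z_j(x)z_j(y)=\cos(w_j^\top(x-y))+\cos(w_j^\top(x+y)+2u_j)$, and the last term has mean zero. Hence

$$
\bar K_{kl}=\mathbb E\cos\big(w_1^\top(x_k-x_l)\big). \tag{3}
$$

In particular, $\beta$ does not depend on $m$.

### 2.2. Theoretical Justification

We first locate the expected error relative to the bias.

**Lemma 1** (Bias and fluctuation). *For all data and parameters,*

$$
\beta\le\mathbb E\|\hat K-K\|\le\beta+\frac{2n}{\sqrt m}.
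$$

Comparing $2n/\sqrt m$ with the last term of (2) gives the main result. Both proofs are in Section S.1.

**Theorem 1.** *Inequality (1) holds if*

$$
\beta\le\Big(1-\frac1{\sqrt{3n}}\Big)U, \tag{4}
$$

*and it fails if $\beta>U$.*

For $n=1$, formula (3) gives $\beta=0$, so (1) always holds. From now on let $n\ge2$. The factor in (4) then exceeds $0.59$, so $\beta\le U/2$ is sufficient.

We next compare (4) with the hypothesis needed in [4]. Let $|A|$ denote the entrywise absolute value of a matrix $A$. Lemma 1 of [4] concerns independent symmetric $n\times n$ matrices $Y_1,\dots,Y_m$ with $\|\,|Y_j|\,\|\le R$ and

$$
\big\|\,|\mathbb EY_j|\,\big\|\le R/m\qquad(j=1,\dots,m). \tag{5}
$$

With $\sigma^2=\|\sum_j\mathbb EY_j^2\|$, it bounds $\mathbb E\|\sum_jY_j\|$ by

$$
L=\frac{R\log n}{\sqrt2}+\sqrt2R^2+\sqrt{(R+\log n)\Big(3\sigma^2+2R^3+7R^2+\sqrt2R^2+\frac{7R^2}{m}+\frac{4R^2}{m^2}\Big)}.
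$$

We quote this only for comparison and never use its conclusion. The first terms of $L$ and $U$ agree when $R$ equals

$$
R_0=\frac{2n(m+1)}{m(m-1)}.
$$

The supplement of [4] was not available to us, so the next statement allows any decomposition and any value of $R$.

**Corollary 1.** *Suppose that $\hat K-K=\sum_{j=1}^mY_j$ and that (5) holds. Then*

$$
\mathbb E\|\hat K-K\|\le R+\frac{2n}{\sqrt m}. \tag{6}
$$

*If in addition $L\le U$ or $R\le R_0$, then (4) holds, and hence so does (1).*

Thus Theorem 1 contains every instance of (1) obtained by applying [4, Lemma 1] to $\hat K-K$. For $R=R_0$, the bound (6) is $O(n/\sqrt m)$, which is smaller than $U$ by a factor of order at least $\sqrt n$.

## 3. Verification of the Bias Condition

### 3.1. A Moderate Number of Features

Random features are normally used with far fewer features than samples. In that range, (1) requires no assumption on the bias.

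**Proposition 1.** *If $m\le9n$, then (4) and (1) hold for all data and all $D$, $c$ and $p$.*

This includes the simulation setting $m=150$, $n=1000$ of [4]. Throughout this range, however, $U>n\ge\|K\|$, so (1) says little about accuracy and Lemma 1 is more informative.

### 3.2. High-Dimensional Data

The normalization in [4] is motivated by a Gaussian approximation. Such an approximation applies to the projections $w_j^\top(x_k-x_l)$ when the differences are spread over many coordinates. Related universality results for expected kernel matrices appear in [8]. The classical characteristic function proof of the central limit theorem [9, Section 27] gives an explicit estimate.

**Proposition 2.** *Let*

$$
\rho=\frac{\max_{k,l}\|x_k-x_l\|_3^3}{\sqrt{c^3p(1-p)}}.
$$

*Then $\beta\le n\rho$. Consequently, (4) and (1) hold whenever $m\rho^2\le3n$.*

For example, suppose that the coordinates of the data are uniformly bounded, $p$ is fixed, and $c$ is proportional to $D$. Then $\rho=O(D^{-1/2})$, so for any fixed $n$ and $m$, inequality (1) holds for all large $D$.

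## 4. Counterexamples to the Unrestricted Bound

For fixed data, $U$ decreases to zero as $m$ grows, while $\beta$ stays constant. Any nonzero bias therefore contradicts (1) eventually.

For a numerical instance, take $n=2$, $D=1$, $p=1/2$, $c=2$, $x_1=0$ and $x_2=\pi$. Then $w_j=\pm1$, and (3) gives

$$
\bar K-K=-\big(1+e^{-\pi^2/2}\big)\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

At $m=200$, the three terms of (2) are less than $0.01$, $0.12$ and $0.76$, respectively. By Lemma 1, for every $m\ge200$,

$$
\mathbb E\|\hat K-K\|\ge\beta>1>0.89>U.
$$

The failure is not special to this example.

**Proposition 3.** *Fix $n\ge2$, $D$, $c$ and $p$. For Lebesgue-almost every dataset, $\beta>0$ and (1) fails for all sufficiently large $m$.*

These counterexamples concern only the approximation of the Gaussian kernel. They do not contradict the monitoring experiments reported in [4].

## 5. Conclusion

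The expected spectral error of the random Bernoulli approximation lies between its bias $\beta$ and $\beta+2n/\sqrt m$. This estimate proves the bound of Chen and Jiang wherever their Bernstein inequality yields it, using only scalar variances. It also shows that their statement needs a bias hypothesis, and it identifies that hypothesis up to a factor tending to one as $n$ grows.

## Supplementary Materials

Section S.1 is the entire proof of the main theorem. The later sections establish when its hypothesis holds and when it fails.

### S.1. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Each entry of $\hat K$ is an average of $m$ independent variables with values in $[-2,2]$, so its variance is at most $4/m$. Since $\|\cdot\|\le\|\cdot\|_F$,

$$
\big(\mathbb E\|\hat K-\bar K\|\big)^2\le\mathbb E\|\hat K-\bar K\|_F^2=\sum_{k,l=1}^n\operatorname{Var}(\hat K_{kl})\le\frac{4n^2}{m}.
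$$

The triangle inequality now gives the upper bound. The lower bound is Jensen's inequality, $\|\mathbb E(\hat K-K)\|\le\mathbb E\|\hat K-K\|$. ∎

*Proof of Theorem 1.* The last term of (2) gives $U\ge\sqrt{12n^3/m}=\sqrt{3n}\cdot2n/\sqrt m$. By Lemma 1,

$$
\beta\le\mathbb E\|\hat K-K\|\le\beta+\frac{U}{\sqrt{3n}},
$$

and both assertions follow. ∎

### S.2. Proof of Corollary 1

Every real matrix satisfies $\|A\|\le\|\,|A|\,\|$, because $|x^\top Ay|\le|x|^\top|A|\,|y|$. Thus (5) gives $\beta\le\sum_j\|\mathbb EY_j\|\le R$, and (6) follows from Lemma 1.

If $L\le U$, then $U\ge\sqrt{7R^2\log2}\ge2R$. If $R\le R_0$, note that the second term of (2) equals $\sqrt2\,mR_0^2$ and that $mR_0\ge2$, so $U\ge2R_0\ge2R$. In both cases $\beta\le U/2$, which implies (4). ∎

### S.3. Proof of Proposition 1

The matrices $K$ and $\bar K$ are positive semidefinite with unit diagonal, so their eigenvalues lie in $[0,n]$. Hence $-nI\preceq\bar K-K\preceq nI$, that is, $\beta\le n$. For $m\le9n$, the last two terms of (2) give

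$$
U\ge\frac{4\sqrt2\,n^2}{m}+\sqrt{\frac{12n^3}{m}}\ge\Big(\frac{4\sqrt2}{9}+\frac2{\sqrt3}\Big)n>1.78\,n.
$$

Since $0.59\cdot1.78>1$, condition (4) holds. ∎

### S.4. Proof of Proposition 2

Put $q=1-p$. Let $\xi=(B-p)/\sqrt{pq}$ with $B\sim\text{Bernoulli}(p)$, and let $g$ be standard normal. Both have mean zero and variance one, and

$$
\mathbb E|\xi|^3=\frac{p^2+q^2}{\sqrt{pq}}\le\frac1{\sqrt{pq}},\qquad
\mathbb E|g|^3=2\sqrt{2/\pi}<2\le\frac1{\sqrt{pq}}.
$$

Taylor's inequality $|e^{is}-1-is+s^2/2|\le|s|^3/6$ therefore yields

$$
\big|\mathbb Ee^{is\xi}-\mathbb Ee^{isg}\big|\le\frac{|s|^3}{3\sqrt{pq}}\qquad(s\in\mathbb R).
$$

Fix $k,l$ and set $t=\sqrt{2/c}\,(x_k-x_l)$. By (3) and independence of the coordinates,

$$
\bar K_{kl}=\operatorname{Re}\prod_{d=1}^D\mathbb Ee^{it_d\xi},\qquad\text{while}\qquad K_{kl}=\prod_{d=1}^D\mathbb Ee^{it_dg}.
$$

All factors have modulus at most one. Replacing them one at a time gives

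$$
|\bar K_{kl}-K_{kl}|\le\frac{\|t\|_3^3}{3\sqrt{pq}}=\frac{2\sqrt2}{3}\cdot\frac{\|x_k-x_l\|_3^3}{\sqrt{c^3pq}}\le\rho.
$$

Thus $\beta\le\|\bar K-K\|_F\le n\rho$. If $m\rho^2\le3n$, then $\beta\le\sqrt{3n^3/m}\le U/2$, which implies (4). ∎

### S.5. Proof of Proposition 3

Consider the function

$$
h(\delta)=\mathbb E\cos(w_1^\top\delta)-\exp(-\|\delta\|_2^2/c).
$$

It is real analytic on $\mathbb R^D$, since the expectation is a finite sum. Let $e_1$ be the first coordinate vector and $r$ a positive integer. At $\delta=2\pi r\sqrt{cp(1-p)/2}\;e_1$, the expectation equals $\cos(2\pi rp)$. This sequence cannot tend to zero as $r\to\infty$, because $\cos2\theta=2\cos^2\theta-1$. The Gaussian term does tend to zero, so $h\not\equiv0$.

A real analytic function on $\mathbb R^D$ that is not identically zero vanishes only on a set of Lebesgue measure zero [10]. Hence $\beta\ge|h(x_1-x_2)|>0$ for almost every dataset. For such data, $U<\beta$ when $m$ is large, and Theorem 1 shows that (1) fails. ∎

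## References

[1] A. Rahimi, B. Recht, Random features for large-scale kernel machines, Advances in Neural Information Processing Systems 20, 2007.

[2] D. Lopez-Paz, S. Sra, A. Smola, Z. Ghahramani, B. Schölkopf, Randomized nonlinear component analysis, International Conference on Machine Learning, 2014. arXiv:1402.0119.

[3] J. A. Tropp, An introduction to matrix concentration inequalities, Foundations and Trends in Machine Learning 8 (2015) 1–230.

[4] K. Chen, D. Jiang, Nonlinear principal component analysis with random Bernoulli features for process monitoring, 2025. arXiv:2503.12456.

[5] P. Drineas, R. Kannan, M. W. Mahoney, Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication, SIAM Journal on Computing 36 (2006) 132–157.

[6] D. J. Sutherland, J. Schneider, On the error of random Fourier features, Uncertainty in Artificial Intelligence, 2015. arXiv:1506.02785.

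[7] A. May et al., Kernel approximation methods for speech recognition, 2017. arXiv:1701.03577.

[8] H. Tiomoko Ali, Z. Liao, R. Couillet, Random matrices in service of ML footprint: ternary random features with no performance loss, 2021. arXiv:2110.01899.

[9] P. Billingsley, Probability and Measure, 3rd ed., Wiley, 1995.

[10] B. S. Mityagin, The zero set of a real analytic function, Mathematical Notes 107 (2020) 529–530.
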